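# The precedence constrained knapsack problem: When is the greedy lifting order optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the order in which variables should be lifted to make a valid inequality as violated as possible. Espinoza, Goycoolea and Moreno (2015) proved that the greedy order is best for two variables and asked whether this holds in general. We show that it does not, and determine when it does. For lifting in one direction over a 0–1 relaxation, the greedy order is optimal for every inequality if the relaxation consists of precedence constraints only. For every other relaxation it fails once one free variable is added. For exact down-lifting, we characterize the valid inequalities for which it is optimal however weightless predecessors are attached. These include induced cover, clique, $K$-cover and $(1,k)$-configuration inequalities. In contrast, the best order for exactly down-lifting $\ell$ variables in an up-lifted cover inequality is NP-hard to approximate within $\ell^{1-\varepsilon}$, even when each lifting problem is easy.

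*Keywords:* Lifting, Lifting order, Precedence-constrained knapsack problem, Polymatroid, Separation problem

## 1. Introduction

Let $G=(V,A)$ be an acyclic directed graph with weights $a\in\mathbb Z_+^V$ and capacity $b\in\mathbb Z_+$. The precedence-constrained knapsack problem (PCKP) is the problem of maximizing a linear function over $X=P(G,a,b)\cap\{0,1\}^V$, where

$$P(G,a,b)=\{x\in[0,1]^V: ax\le b,\ x_i\le x_j\ \ \forall (i,j)\in A\}.$$

This set occurs inside many scheduling models, notably those of open pit mining. Boyd [4], Park and Park [10], van de Leensel et al. [13] and Boland et al. [3] studied its valid inequalities. The experiments of Espinoza et al. [6] indicate that cover inequalities owe almost all of their practical strength to lifting.

The result of sequential lifting depends on the order of the variables. Given a fractional point $x^*$, the *greedy* order starts with the variables whose coefficients contribute most to the violation. Park and Park [10] proved that this order is optimal for down-lifting minimal induced cover inequalities. Espinoza et al. [6, Lemma 27] proved it optimal for any inequality and any integral relaxation when only two variables are lifted. They left the general case open.

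In this article we settle this question with three results.

1. **Which relaxations?** Suppose all variables are lifted in the same direction. Over a relaxation given by precedence constraints alone, the greedy order is optimal for every valid inequality. It even matches the best simultaneous lifting over that relaxation. No other 0–1 relaxation keeps this property when a free variable is added (Theorems 8 and 10).
2. **Which inequalities?** For exact down-lifting, the greedy order is optimal under every addition of weightless predecessors if and only if a value function of the inequality is supermodular below its right-hand side. Three variables always suffice to exhibit a failure. For inequalities $x(C)\le k$ on incomparable nodes, with $k<|C|$ a positive integer, the condition singles out exactly the $K$-covers (Theorem 12 and Corollary 13).
3. **What happens otherwise?** After a minimal induced cover has been up-lifted, the best order for exactly down-lifting $\ell$ variables is NP-hard to approximate within $\ell^{1-\varepsilon}$. This holds with node weights at most 11, and although every order yields a facet (Theorem 14). The greedy order always achieves a $1/\ell$ fraction of the best increase in violation, so in the worst case no efficient rule is much better unless P = NP.

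Several ingredients are known. Zemel [14] described liftings as the points of a polyhedron. The uncrossing argument in Lemma 7 is Edmonds' argument for polymatroids [5], and its multi-function version parallels the analysis of Korte and Hausmann [8]. That optimization over a lattice preserves supermodularity goes back to Topkis [12]. Closest to our positive results, van de Leensel et al. [13] use a supermodular function to compute lifting coefficients of induced covers. Atamtürk and Zhang [1] compute lifting coefficients for a related flow set through maximum closures. Gu et al. [7] proved that separating lifted cover inequalities is NP-hard for the ordinary knapsack problem. Our hardness result has a fixed starting inequality and constant weights.

Section 2 fixes the notation. Section 3 relates lifting orders to a polytope. Sections 4 and 5 treat relaxed and exact lifting, and Section 6 proves the hardness results.

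## 2. Definitions and background material

For a vector $y$ and a set $S$ we write $y(S)=\sum_{i\in S}y_i$. We identify 0–1 vectors with their supports.

**Definition 1.** Node $i$ *requires* node $j$ if $G$ has a path from $i$ to $j$. A *closure* is a set containing everything that its nodes require. We write $cl(S)$ for the smallest closure containing $S$, and $rcl(S)$ for the set consisting of $S$ and all nodes that require a node of $S$. An *antichain* is a set in which no node requires another.

As in [6], we assume $a(cl(i))\le b$ for all $i$, and $a(V)>b$. Then $b\geq1$, and $\operatorname{conv}(X)$ is full dimensional [4].

**Definition 2.** Say that $Q\subseteq V$ *fits* if $a(cl(Q))\le b$. An antichain $C$ is a *$K$-cover*, where $2\le K\le|C|$, if its subsets that fit are exactly those of size less than $K$. Its inequality is $x(C)\le K-1$. The cases $K=|C|$ and $K=2$ are the *minimal induced covers* and the *induced cliques*.

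An antichain $Z\cup\{t\}$ is a *$(1,k)$-configuration*, where $1\le k\le |Z|$, if $Z$ fits and, for $Q\subseteq Z$, the set $Q\cup\{t\}$ fits exactly when $|Q|<k$. Its inequality is $(|Z|-k+1)x_t+x(Z)\le|Z|$.

**Definition 3.** A *relaxation* is a set $R$ with $X\subseteq R\subseteq\{0,1\}^V$. Let $\alpha x\le\beta$ be valid for $X$, and let $L\subseteq V$ be nonempty. *Down-lifting $L$ over $R$* in a given order starts from $\gamma=0$ and, for each $i\in L$ in turn, sets

$$\gamma_i=\max\Big\{0,\ \beta-\max\Big\{\alpha x+\sum_{j\in L}\gamma_j(1-x_j):x\in R,\ x_i=0\Big\}\Big\}.\tag{1}$$

Each step preserves the validity for $X$ of

$$\alpha x+\sum_{j\in L}\gamma_j(1-x_j)\le\beta.\tag{2}$$

*Up-lifting* is defined in the same way, with $x_j$ in place of $1-x_j$ and $x_i=1$ in place of $x_i=0$. Lifting is *exact* if $R=X$.

If $R$ is the set of all closures, each step is a maximum closure problem and can be solved by one minimum cut computation [11]. This is the down-lifting procedure implemented in [6].

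**Definition 4.** Let $x^*\in P(G,a,b)$. Put $y=\mathbf 1-x^*$ for down-lifting and $y=x^*$ for up-lifting. The *gain* of $\gamma$ is $y\gamma=\sum_{i\in L}y_i\gamma_i$, so the violation of the lifted inequality is $\alpha x^*-\beta+y\gamma$. An order is *greedy* if $y$ is non-increasing along it, and *optimal* if no order has larger gain.

We will need the following result.

**Theorem 5** (Zuckerman [15]). *For every $\varepsilon>0$, it is NP-hard to approximate the maximum size of a stable set in an $n$-vertex graph within a factor $n^{1-\varepsilon}$.*

## 3. Lifting orders and the lifting polytope

We state this section for down-lifting. Substituting $\mathbf 1-x$ for $x$ gives the same statements for up-lifting. For nonempty $S\subseteq L$ define

$$g(S)=\beta-\max\{\alpha x:x\in R,\ x_i=0\ \ \forall i\in S\},\tag{3}$$

with value $+\infty$ if there is no such $x$. The function $g$ is non-decreasing, and it is finite on singletons. Let $L_+=\{i\in L:g(\{i\})>0\}$ and

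$$\Gamma=\{\gamma\in\mathbb R_+^L:\ \gamma_i=0\ \ \forall i\notin L_+,\quad \gamma(S)\le g(S)\ \ \forall\,\emptyset\ne S\subseteq L_+\}.$$

**Lemma 6.** *Lifting in any order produces the point $\gamma$ of $\Gamma$ that is lexicographically largest for that order. Every $i\in L_+$ lies in a set $S\subseteq L_+$ that satisfies $\gamma(S)=g(S)$ and contains no node later than $i$. If $R=X$, then $\Gamma$ is the set of all $\gamma\ge0$ for which (2) is valid.*

**Proof.** For every $\gamma\ge0$ and $i\in L$ we have

$$\beta-\max\Big\{\alpha x+\sum_j\gamma_j(1-x_j):x\in R,\ x_i=0\Big\}=\min_{i\in S\subseteq L}\big(g(S)-\gamma(S)\big).\tag{4}$$

Indeed, a point $x$ whose set of zeros in $L$ is $Z$ has slack $\beta-\alpha x-\gamma(Z)\ge g(Z)-\gamma(Z)$. Conversely, a point attaining the maximum in (3) has slack at most $g(S)-\gamma(S)$.

Suppose the current vector is in $\Gamma$ and node $i$ is next. If $i\notin L_+$, then (4) is non-positive and $\gamma_i=0$. Otherwise, delete from a minimizing set $S$ the nodes outside $L_+$ and the nodes later than $i$. This leaves $\gamma(S)$ unchanged and does not increase $g(S)$. Hence (4) is the largest increase of coordinate $i$ that stays in $\Gamma$, and after this increase $\gamma(S)=g(S)$. Since $\Gamma$ is closed under decreasing coordinates towards zero, the first two claims follow.

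If $R=X$, then $g\ge0$. By (4), inequality (2) is valid exactly when $\gamma(S)\le g(S)$ for all nonempty $S\subseteq L$. By monotonicity of $g$, this is equivalent to $\gamma\in\Gamma$. □

We call the points of $\Gamma$ the *simultaneous liftings* over $R$. A function $h$ on the nonempty subsets of $L_+$, possibly taking the value $+\infty$, is *intersecting submodular* if

$$h(S)+h(T)\ge h(S\cup T)+h(S\cap T)\quad\text{whenever }S\cap T\neq\emptyset.$$

**Lemma 7.** *Let $y\in\mathbb R^L_+$, let $\gamma$ be obtained from an order in which $y$ is non-increasing, and let $\gamma'\in\Gamma$.*

1. *We always have $y\gamma'\le|L|\cdot y\gamma$.*
2. *If, on the subsets of $L_+$, $g$ is the minimum of $m$ intersecting submodular functions, then $y\gamma'\le m\cdot y\gamma$.*

**Proof.** For $i\in L_+$, take the set $S$ given by Lemma 6. Then $y_i\gamma'_i\le y_i\,g(S)=y_i\gamma(S)\le y\gamma$. Summing over $i$ proves 1.

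For 2, write $g=\min_s g_s$ and call $S$ *$s$-tight* if $\gamma(S)=g_s(S)$. If $S$ and $T$ are $s$-tight and intersect, then

$$\gamma(S\cup T)=\gamma(S)+\gamma(T)-\gamma(S\cap T)\ge g_s(S)+g_s(T)-g_s(S\cap T)\ge g_s(S\cup T),$$

so $S\cup T$ is $s$-tight.

Let $J$ be an initial segment of $L_+$ in the lifting order, and let $J_s$ be the union of its $s$-tight subsets. The maximal such subsets partition $J_s$. Applying the constraints of $\Gamma$ to these subsets gives $\gamma'(J_s)\le\gamma(J_s)\le\gamma(J)$. By Lemma 6 the sets $J_1,\dots,J_m$ cover $J$. Therefore

$$\gamma'(J)\le m\,\gamma(J).\tag{5}$$

On $L_+$, the vector $y$ is a non-negative combination of incidence vectors of initial segments. The same combination of the inequalities (5) proves 2. □

**Remark.** In [6], violation is divided by the 1-norm of the left-hand side. Suppose $m=1$, $\alpha\ne0$, and $\alpha$ vanishes on $L$. The norm of (2) is then $\|\alpha\|_1+\gamma(L)$, which by (5) is the same for all orders. So the greedy order is also best under this normalization.

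Moreover, the largest normalized violation $\rho$ over all of $\Gamma$ is attained by stopping the greedy order early. Indeed, by Lemma 7, lifting only the nodes with $y_i>\rho$ maximizes $\sum_i(y_i-\rho)\gamma_i$ over $\Gamma$.

## 4. Relaxed lifting

A set of 0–1 vectors is a *lattice* if it is closed under the componentwise minimum $\wedge$ and maximum $\vee$. A lattice relaxation contains $\mathbf 0$ and every $cl(i)$, and hence $\mathbf 1$. By Birkhoff's theorem [2], the lattice relaxations are therefore exactly the sets defined by some of the constraints $x_i\le x_j$ with $i$ requiring $j$.

**Theorem 8.** *Let $R$ be a relaxation that is a union of $m$ lattices. Consider any valid inequality, any $L$ and any $x^*\in P(G,a,b)$, and lift all of $L$ in the same direction. Then every greedy order achieves at least $1/m$ of the gain of the best simultaneous lifting over $R$. In particular, if $R$ is a lattice, every greedy order is optimal.*

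**Proof.** By symmetry, consider down-lifting. Write $R=R_1\cup\dots\cup R_m$, and define $g_s$ by (3) with $R_s$ in place of $R$. Then $g=\min_sg_s$.

Let $x,x'\in R_s$ attain $g_s(S)$ and $g_s(T)$. The point $x\wedge x'$ vanishes on $S\cup T$, and $x\vee x'$ vanishes on $S\cap T$. Both lie in $R_s$, and their sum is $x+x'$. Thus $g_s$ is intersecting submodular, and Lemma 7 applies. □

**Remark.** The factor $m$ is best possible. For $m\ge2$, take nodes $c_1,\dots,c_m$ of weight 1, nodes $z,p_1,\dots,p_m$ of weight 0, and $b=1$. Let $c_s$ require every $p_r$ with $r\ne s$. Then $X$ is a union of $m$ lattices. When $m\sum_s x_{c_s}\le m+1$ is down-lifted exactly, starting with $z$ gives coefficient 1 to $z$ and 0 to each $p_s$. Ending with $z$ gives coefficient 1 to each $p_s$. If $x^*$ equals $\varepsilon$ on the nodes $p_s$ and 0 elsewhere, the gains are $1$ and $m(1-\varepsilon)$.

We now show that lattices are the only relaxations for which the greedy order is always optimal.

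**Lemma 9.** *If $R\subseteq\{0,1\}^V$ is not a lattice, some edge of $\operatorname{conv}(R)$ joins two incomparable vectors.*

**Proof.** Suppose every edge joins comparable vectors, and take $u,v\in R$. Let $F$ be the face defined by $x_i=u_i$ for all $i$ with $u_i=v_i$. Let $w$ be a vertex of $F$ with largest coordinate sum. Every neighbor of $w$ in $F$ is comparable to $w$, and hence is at most $w$. Since $F-w$ lies in the cone of edge directions at $w$, every point of $F$ is at most $w$. Thus $w\ge u\vee v$, and $w\in F$ forces $w=u\vee v$. Minimizing the coordinate sum shows likewise that $u\wedge v\in R$. □

**Theorem 10.** *Let $R$ be a relaxation that is not a lattice. Add an isolated node $z$ of weight zero, and lift over $R\times\{0,1\}$. For each direction of lifting there are a valid inequality, a set $L$ of three nodes and a point $x^*$ for which no greedy order is optimal.*

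**Proof.** Take an edge $[u,v]$ as in Lemma 9, and nodes $i,j$ with $u_i=v_j=0$ and $u_j=v_i=1$. Choose an integral $\alpha$ whose maximum $\mu$ over $R$ is attained exactly at $u$ and $v$. Put $\alpha_z=0$, $\beta=\mu+1$ and $L=\{z,i,j\}$.

In either direction, $g(S)\ge2$ if $\{i,j\}\subseteq S$, and $g(S)=1$ otherwise. By Lemma 6, starting with $z$ gives $(\gamma_z,\gamma_i,\gamma_j)=(1,0,0)$, and ending with $z$ gives $(0,1,1)$.

Let $x^*$ equal $\varepsilon$ on $V$, where $0<\varepsilon<1/2$ and $\varepsilon a(V)\le b$. Put $x^*_z=0$ for down-lifting and $x_z^*=3\varepsilon/2$ for up-lifting. In both cases $y_i=y_j<y_z<y_i+y_j$. So every greedy order starts with $z$, and is not optimal. □

**Remark.** Theorem 8 does not extend to mixed directions. Let $G$ consist of an arc $(j,i)$ and an isolated node $z$, with unit weights and $b=2$. Lift $0x\le1$ over all closures, with $z$ and $i$ lifted down and $j$ lifted up. At $x^*_i=x^*_j=0.5$ and $x^*_z=0.4$, the greedy order gains $0.6$, whereas the order $i,j,z$ gains $1$.

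## 5. Exact down-lifting

The set $X$ contains every $cl(i)$ but not $\mathbf 1$, so it is never a lattice. For exact lifting the answer must therefore depend on the inequality.

**Definition 11.** Let $\alpha x\le\beta$ be valid for $X$. Its *value function* assigns to each closure $U$ the number

$$r(U)=\max\{\alpha x: x\in X,\ x_i=0\ \ \forall i\notin U\}.$$

An *extension* of $(G,a,b)$ is obtained by adding any number of nodes of weight zero, possibly none, together with arcs from old nodes to new nodes. We put $\alpha=0$ on the new nodes.

The feasible set of an extension projects onto $X$. Thus an extension only changes which predecessors are available for lifting.

**Theorem 12.** *For any inequality $\alpha x\le\beta$ valid for $X$, the following statements about exact down-lifting are equivalent.*

1. *In every extension, for all $L$ and $x^*$, every greedy order yields a most violated inequality among all valid inequalities (2) with $\gamma\ge0$.*
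2. *In every extension, for all $L$ with $|L|=3$ and all $x^*$, some greedy order is optimal.*
3. *All closures $U,W$ of $G$ with $r(U\cup W)<\beta$ satisfy*

$$r(U)+r(W)\le r(U\cup W)+r(U\cap W).\tag{6}$$

**Proof.** Clearly 1 implies 2.

We show that 3 implies 1. Fix an extension and a set $L$. For $S\subseteq L$, let $U_S=V\setminus rcl(S)$, where $V$ is the set of old nodes. This is a closure of $G$. A feasible closure of $G$ inside $U_S$ requires no node of $S$, so it extends to a feasible point vanishing on $S$. Hence $g(S)=\beta-r(U_S)$.

Let $S,T\subseteq L_+$ and $i\in S\cap T$. Then

$$U_{S\cup T}=U_S\cap U_T,\qquad U_S\cup U_T\subseteq U_{S\cap T}\subseteq U_{\{i\}}.$$

Since $r$ is non-decreasing and $r(U_{\{i\}})<\beta$, we may apply (6) to $U_S$ and $U_T$. This gives $r(U_S)+r(U_T)\le r(U_{S\cap T})+r(U_{S\cup T})$. So $g$ is intersecting submodular, and 1 follows from Lemmas 6 and 7.

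It remains to show that 2 implies 3. Suppose $U$ and $W$ violate 3, and put

$$d=\beta-r(U\cup W),\quad e_1=r(U\cup W)-r(U),$$
$$e_2=r(U\cup W)-r(W),\quad e=r(U\cup W)-r(U\cap W).$$

Then $d>0$, $e_1,e_2\ge0$ and $e>e_1+e_2$. Add nodes $p_0,p_1,p_2$, required by the old nodes outside $U\cup W$, $U$ and $W$, respectively. With $L=\{p_0,p_1,p_2\}$, the polytope $\Gamma$ consists of the vectors $\gamma\geq0$ satisfying

$$\gamma_0\le d,\quad \gamma_0+\gamma_1\le d+e_1,\quad \gamma_0+\gamma_2\le d+e_2,\quad\gamma_0+\gamma_1+\gamma_2\le d+e.$$

Both orders that start with $p_0$ give $(d,e_1,e_2)$. The order $p_1,p_2,p_0$ gives $\gamma_1=d+e_1$ and $\gamma_2=\min\{d+e_2,\,e-e_1\}>e_2$, so its coefficient sum is strictly larger.

Let $x^*$ equal $\varepsilon>0$ on $p_1,p_2$ and 0 elsewhere. Every greedy order starts with $p_0$, and for small $\varepsilon$ it is not optimal. □

For the inequalities usually taken as starting points, condition 3 has a simple form.

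**Corollary 13.** *Suppose $\alpha\ge0$ and its support $C$ is an antichain. The statements of Theorem 12 hold if and only if*

$$\max\{\alpha(Q):Q\subseteq T,\ Q\text{ fits}\}=\min\{\beta,\alpha(T)\}\qquad\forall\,T\subseteq C.\tag{7}$$

*In that case, a most violated valid inequality (2) with $\gamma\geq 0$ can be found with $|L|$ maximum closure computations. Condition (7) holds for all inequalities in Definition 2. For $x(C)\le k$, with $k<|C|$ a positive integer, it holds only if $C$ is a $(k+1)$-cover.*

**Proof.** Write $\bar r(T)$ for the left-hand side of (7). Then $r(U)=\bar r(U\cap C)$ for every closure $U$, and $\bar r(T)\le\min\{\beta,\alpha(T)\}$ by validity. If (7) holds and $r(U\cup W)<\beta$, then $r$ agrees with $\alpha$ on all four sets in (6). So (6) holds with equality.

Conversely, let $T$ be a minimal set violating (7). Then $\bar r(T)<\beta$ and $\bar r(T)<\alpha(T)$. Every proper subset $T'$ satisfies (7) and has $\bar r(T')<\beta$, so $\bar r(T')=\alpha(T')$. Since singletons fit, $T$ contains two distinct nodes $i,j$. The closures $U=cl(T\setminus\{i\})$ and $W=cl(T\setminus\{j\})$ satisfy

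$$r(U)+r(W)-r(U\cap W)=\alpha(T)>r(U\cup W).$$

They therefore violate condition 3.

Now assume (7). Let $g$ and $\hat g$ be the functions (3) for $X$ and for the set of all closures. We have $\hat g(S)=\beta-\alpha(C\setminus rcl(S))$, and (7) gives $g=\max\{0,\hat g\}$. The two functions define the same $L_+$ and the same $\Gamma$. By Lemma 6, lifting over all closures gives the exact coefficients.

For $x(C)\le k$, condition (7) says that all subsets of size at most $k$ fit, and validity says that no larger subset does. Finally, consider a $(1,k)$-configuration. A set $T$ either fits, or contains $t$ and at least $k$ nodes of $Z$. In the latter case $t$ and $k-1$ of these nodes fit, and they have value $|Z|=\beta$. Thus (7) holds. □

The case of minimal induced covers recovers the theorem of Park and Park [10].

## 6. Finding the best order

We now show that up-lifting a cover can make the subsequent choice of a down-lifting order intractable.

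**Theorem 14.** *Consider instances with weights in $\{0,3,4,11\}$, and an inequality obtained by exactly up-lifting a minimal induced cover inequality. Let a set $L$ be down-lifted exactly, and let $x^*\in P(G,a,b)$.*

1. *It is NP-hard to decide whether some order gives an inequality violated by $x^*$.*
2. *For every $\varepsilon>0$, it is NP-hard to find an order whose gain is within a factor $|L|^{1-\varepsilon}$ of the best. The same holds for the violation, with or without division by the 1-norm.*

*Both statements hold on instances in which every lifting coefficient can be computed in polynomial time and every order gives a facet of $\operatorname{conv}(X)$.*

**Proof.** Let $F=(N,E)$ be a simple graph with $n$ vertices. Create the following nodes.

- For each $u\in N$, a node $p_u$ of weight 0, and two nodes $t_u,t'_u$ of weight 3 that require $p_u$.
- Three isolated nodes $s_1,s_2,s_3$ of weight 4.
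- For each $e\in E$, a node $z_e$ of weight 11 that requires $t_w$ and $t'_w$ for every $w\notin e$.

Let $b=6n+11$ and $L=\{p_u:u\in N\}$. Let $C$ consist of the $2n+3$ nodes of weight 3 or 4. Since $a(C)=b+1$, the set $C$ is a minimal induced cover. The assumptions of Section 2 hold.

*Feasible points.* Consider a closure that contains $q$ of the nodes $z_e$ and omits the subset $D$ of $C$. It is feasible exactly when $a(D)\ge11q+1$. If $q\ge2$, then $D$ contains at most $s_1,s_2,s_3$ and one pair $t_u,t'_u$, so $a(D)\le18<23$. Thus $q\le1$. If $q=1$, then $|D|\ge3$, with equality only for $D=\{s_1,s_2,s_3\}$.

It follows that exactly up-lifting the nodes $z_e$, in any order, gives

$$x(C)+2\sum_{e\in E}x_{z_e}\le2n+2.\tag{8}$$

The slack of a feasible closure in (8) is $|D|-1-2q$.

*The lifting polytope.* Suppose the closure omits $p_u$ exactly for $u\in S$, where $S\neq\emptyset$. If $q=0$, its slack is at least $2|S|-1$, and this value is attained.

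If the closure contains $z_e$, then $S\subseteq e$. The set $D$ contains a node of weight 3, so $|D|\ge4$ and the slack is at least 1. Slack 1 is attained with $S=e$, by letting $D$ consist of the four weight-3 nodes of the ends of $e$.

The constraints $\gamma(S)\le2|S|-1$ follow from those with $|S|=1$. Therefore

$$\Gamma=\{\gamma\in[0,1]^N:\gamma_u+\gamma_v\le1\ \ \forall\, uv\in E\}.\tag{9}$$

By Lemma 6, a vertex receives coefficient 1 if no earlier neighbor did, and coefficient 0 otherwise. So the coefficients are easy to compute, and the orders produce exactly the incidence vectors of the maximal stable sets $I$ of $F$.

*Facets.* For such a set $I$, the following feasible closures are tight for the lifted inequality. Each is described by how it differs from $C\cup L$.

- For each $c\in C$, omit $c$.
- For each $e\in E$, add $z_e$ and omit $s_1,s_2,s_3$.
- For each $u\in I$, omit $p_u,t_u,t'_u$.
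- For each $v\notin I$, choose a neighbor $u\in I$, add $z_{uv}$, and omit $p_u,t_u,t'_u,p_v,t_v,t'_v$.

The points of the first group are affinely independent. Each later point is the first in the list to contain $z_e$, omit $p_u$ or omit $p_v$, respectively. We thus have $|V|$ affinely independent tight points, and the inequality defines a facet.

*The fractional point.* Fix $k\in\{1,\dots,n\}$ and let $\delta=1/(2n)$. Let $x^*$ equal $1-\delta$ on all $p_u,t_u,t'_u$, and 0 on all $z_e$. Put $x^*_{s_1}=1-(k-1)\delta$ and $x^*_{s_2}=x^*_{s_3}=1$. The precedence constraints hold, and $ax^*\le a(C)-3\le b$. The inequality associated with $I$ has violation

$$\delta\,(|I|-k+1).$$

Some order gives a violated inequality if and only if $F$ has a stable set of size $k$. This proves 1.

For $k=1$, both the gain and the violation equal $\delta|I|$. The 1-norm is $2n+3+2|E|+|I|$, which varies by a factor of at most $3/2$ over all orders. As $|L|=n$, statement 2 follows from Theorem 5. □

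As an example, let $F$ be the path $u,v,w$. Let $x^*$ equal $0.75$ on $p_v,t_v,t'_v$ and $0.8$ on the corresponding nodes of $u$ and $w$. Let it equal 1 on $s_1,s_2,s_3$ and 0 on the nodes $z_e$. Inequality (8) has slack $0.3$. The greedy order gains $0.25$ and finds no cut. The order $p_u,p_w,p_v$ gains $0.4$ and finds a violated facet.

For up-lifting, the difficulty is already present with a cover of size two. This is the familiar link between lifting and cliques [3,9], and we record it for completeness.

**Proposition 15.** *For every $\varepsilon>0$, it is NP-hard to approximate within $|L|^{1-\varepsilon}$ the best gain over all orders for exactly up-lifting a minimal induced cover inequality on two nodes.*

**Proof.** Given $F=(N,E)$, give weight 0 to the nodes of $N\cup\{c_1,c_2\}$. Let $\mathcal Q$ consist of the singletons of this set and the edges of $F$. For each $Q\in\mathcal Q$, add a node of weight 1 that is required by every weight-0 node outside $Q$. Let $b=|\mathcal Q|-1$.

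A set of weight-0 nodes fits exactly when it lies in a member of $\mathcal Q$. Hence $\{c_1,c_2\}$ is a minimal induced cover, and its up-lifting polytope for $L=N$ is (9). At $x^*=\frac12\mathbf 1$, the gain of a maximal stable set $I$ is $|I|/2$. Theorem 5 completes the proof. □

## 7. Final remarks

We have characterized the 0–1 relaxations, and for exact down-lifting the inequalities, for which the greedy order is always optimal. In both characterizations, every failure is already visible on three variables, so the two-variable lemma of [6] cannot be extended in general. The converses allow weightless nodes to be added. On a particular graph, the greedy order may still be optimal when our conditions fail.

For cutting plane codes, the results mean that greedy down-lifting by maximum closures cannot be improved by reordering, or by simultaneous lifting over the same relaxation. For covers, cliques, $K$-covers and $(1,k)$-configurations, it cannot be improved by exact down-lifting either.

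Outside these cases, simultaneous lifting can be both stronger and easier than the search for a good order. In Theorem 14, the best simultaneous lifting is found by a small linear program over (9). When $F$ is complete and $n\ge2$, its gain is $n/2$ times that of every order.

We have not treated lifting over the linear relaxation $P(G,a,b)$, which is not integral, or the choice of the starting inequality.
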